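# Minimax Online Learning to Rank under an Unknown Slot Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning to rank, a learner repeatedly displays $K$ out of $L$ items and observes clicks. Existing algorithms for general click models must be told which slot deserves the best item, which deserves the second best, and so on. Algorithms that need no such order either assume a specific click model or learn every item–slot pair separately, with regret of order $K\sqrt{Ln}$ over $n$ rounds. In this paper, we determine the minimax regret of the general click model of Lattimore et al. (2018) when the slot order is unknown. For $L\ge\max\{K,8\}$ and $n\ge L/K$, it equals
$$\sqrt{KLn}+\min\{Kn^{2/3},\,K^{3/2}\sqrt n\}$$
up to logarithmic factors. Hence, when $L<K^2$, the exponent of the horizon moves from $1/2$ to $2/3$ and back to $1/2$. The upper bound is attained by a polynomial-time algorithm that estimates neither the click model nor the slot order, and that allows arbitrarily correlated clicks. The lower bound holds even for independent clicks that depend only on the item and its slot.

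## 1 Introduction

In online learning to rank (OLTR), a system places items in the slots of a page and improves its choices from the clicks it receives (Radlinski et al., 2008). The goal is to collect almost as many clicks as the best page. The problem arises in search, recommendation and advertising. Since there are exponentially many pages, efficient learning requires a *click model* that relates different pages to one another.

Early work treated one click model at a time, most often the cascade model (Kveton et al., 2015a; Vial et al., 2022) or the position-based model (Lagrée et al., 2016). Zoghi et al. (2017) handled both with one algorithm. Lattimore et al. (2018) then introduced a *general click model* in which click probabilities need not factorize. They proved a regret bound of $\tilde O(\sqrt{K^3Ln})$ for TopRank and a lower bound of $\Omega(\sqrt{KLn})$, and they left the minimax rate open. For factorized models, Li et al. (2019) obtained $\tilde O(K\sqrt{Ln})$. These general algorithms all sort items into slots whose order is known in advance.

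In this paper, we study OLTR when the *slot order is unknown*. On a grid, a carousel, or a page with several panels, it is not evident where the best item belongs. Gauthier et al. (2021) addressed this issue for the position-based model and proved gap-dependent bounds. The standard way to obtain a gap-free bound is to regard each item–slot pair as an arm of a combinatorial semi-bandit (Kale et al., 2010; Kveton et al., 2015b; Chen et al., 2022). This gives $\tilde O(K\sqrt{Ln})$, which is optimal when the pairs are unrelated and adversarial (Chen et al., 2022).

In short, the existing gap-free guarantees either require the slot order or ignore the fact that all slots agree on which items are better. Two obstacles stand in the way of using this agreement. First, sorting no longer solves the problem: a learner who knows the ranking of the items must still find out where each item belongs. Second, the click rate of an item in a slot may depend on the rest of the page, so it drifts as the learner changes its pages.

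**Table 1.** Gap-free regret bounds, without logarithmic factors and lower-order terms.

| Approach | Works without the slot order | Clicks may depend on the whole page | Regret |
|---|:-:|:-:|:-:|
| TopRank (Lattimore et al., 2018) | ✗ | ✓ | $K^{3/2}\sqrt{Ln}$ |
| RecurRank (Li et al., 2019) | ✗ | factorized models | $K\sqrt{Ln}$ |
| Semi-bandits on item–slot pairs | ✓ | ✗ | $K\sqrt{Ln}$ |
| PRIME (this paper) | ✓ | ✓ | $\sqrt{KLn}+\min\{Kn^{2/3},K^{3/2}\sqrt n\}$ |

We overcome both obstacles with an algorithm named PRIME, for *PRIce-guided Matching with Extrapolation*. It explores each item mainly in a few random slots. It widens this exploration only after the item has accumulated a large dual price in the assignment problem. Table 1 places it among earlier approaches. Our contributions are the following:

- We give a polynomial-time algorithm with regret $\tilde O(\sqrt{KLn}+\min\{Kn^{2/3},K^{3/2}\sqrt n\})$ in the general click model with an unknown slot order.
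- We prove a lower bound that matches both terms up to logarithmic factors.
- We obtain the same minimax rate for assignment bandits in which all slots rank the items in the same unknown order but otherwise have arbitrary mean rewards.

## 2 Preliminaries

This section describes the learning protocol and the click models.

### 2.1 Online Learning to Rank

Let $[L]=\{1,\dots,L\}$ be the items and $[K]$ the slots, where $K\le L$. A *page* is an injective map $a:[K]\to[L]$. In round $t\in[n]$, the learner displays a page $A_t$ and observes clicks $X_t(k)\in\{0,1\}$ for $k\in[K]$. Let $\mathcal H_t$ contain the learner's random seed, all earlier observations, and $A_t$. A click model is an unknown function $v$ such that
$$\mathbb E[X_t(k)\mid\mathcal H_t]=v(A_t,k).$$
The clicks within a round may be dependent. The regret is
$$R_n=n\max_a\sum_{k=1}^Kv(a,k)-\mathbb E\Big[\sum_{t=1}^n\sum_{k=1}^KX_t(k)\Big].$$
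Throughout the paper, we write
$$\Gamma=\min\{Kn^{2/3},\,K^{3/2}\sqrt n\},\qquad \lambda=2\lceil\log_2(2Ln)\rceil .$$
We will use that $\Gamma\ge K$, $\lambda\ge2$ and $e^{-\lambda}\le(2Ln)^{-2}$. Moreover, $\lambda$ is at least each of $1+\lceil\log_2n\rceil$, $1+\lceil\log_2K\rceil$ and $\sum_{j=1}^K1/j$.

### 2.2 Online Learning to Rank under an Unknown Slot Order

**Definition 1.** The function $v$ is a *general click model with an unknown slot order* if there are an attractiveness function $\alpha:[L]\to(0,1]$ and an enumeration $k_1,\dots,k_K$ of the slots with the following properties. Let $a^*$ place the $r$-th most attractive item in slot $k_r$, with ties broken arbitrarily.

- **(G1)** The page $a^*$ maximizes $\sum_kv(a,k)$.
- **(G2)** Suppose that $a(k)=i$ and $\alpha(i)\ge\alpha(j)$. Let $a'$ be obtained from $a$ by exchanging $i$ and $j$, where $j$ need not be displayed. Then $v(a,k)\ge\frac{\alpha(i)}{\alpha(j)}v(a',k)$.
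- **(G3)** If $\alpha(a(k))=\alpha(a^*(k))$, then $v(a,k)\ge v(a^*,k)$.

The model of Lattimore et al. (2018) is the case $k_r=r$. Definition 1 therefore contains the position-based model with arbitrary unknown examination probabilities, and the cascade model with a fixed unknown scanning path.

**Definition 2.** The function $v$ is a *common-ranking model* if $v(a,k)=M(a(k),k)$ for a matrix $M\in[0,1]^{L\times K}$ in which any two rows are comparable coordinatewise.

Definition 2 also describes, for example, the assignment of workers of unknown skill to tasks whose success rates are unknown nondecreasing functions of skill.

## 3 Methodology

We first isolate the property of the clicks that the algorithm needs. We then describe how item–slot pairs are scored, and how prices turn these scores into a regret bound.

### 3.1 Click Generation Process

**Definition 3.** A *list* is a sequence $(i_r,k_r,w_r)_{r=1}^K$ of distinct items $i_r$, distinct slots $k_r$ and numbers $w_r\in[0,1]$. Its *value* is $W=\sum_rw_r$. A list fixed before the interaction is a *chain* if, for all $t$ and $r$,
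$$A_t(k_r)\in\{i_1,\dots,i_r\}\quad\Longrightarrow\quad\mathbb E[X_t(k_r)\mid\mathcal H_t]\ge w_r. \tag{1}$$

**Lemma 1.** *Every model in Definition 1 or Definition 2 has a chain of value $\max_a\sum_kv(a,k)$.*

Appendix B.1 gives the proof. For Definition 1, the inequality already occurs within the analysis of TopRank. Condition (1) is one-sided, and it says nothing about the other items in slot $k_r$. It is the only assumption in our upper bound, so the click probabilities may otherwise change adversarially over time.

### 3.2 Scoring Strategy

Each item starts in a *trial phase* and may later enter a *promoted phase*, according to the rule in Section 3.3. On promotion, its statistics and its clock are reset. The score of a pair has three ingredients.

**Random tolls.** Before the first round, and independently for each item $i$, draw $(\xi(i,k))_{k\in[K]}$ as a uniformly random permutation of $(1/K,2/K,\dots,1)$. The pair $(i,k)$ is charged a toll $\gamma_0\xi(i,k)$ in the trial phase and $\gamma_1\xi(i,k)$ in the promoted phase, where
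$$\gamma_0=\sqrt{KL/n},\qquad\gamma_1=K^2/\Gamma .$$
A pair with a high toll is explored little. This is a soft version of subsampling arms when many arms are good (Berry et al., 1997; Wang et al., 2008). Biased indices were also used by Lattimore (2015) to distribute regret unevenly among arms.

**Lemma 2.** *With probability at least $1-1/(3n^2)$, any set of items and any set of slots of equal size can be perfectly matched by pairs whose $\xi$-values sum to at most $2\lambda^2$.*

Appendix B.2 gives the proof. The statement holds for all sets simultaneously, so we may apply it to sets that depend on the run of the algorithm.

**Confidence bounds.** Let $Y_1,\dots,Y_N$ be the clicks that item $i$ has received in slot $k$ during its current phase and before round $t$. Define
$$\theta_t(i,k)=\min\Big\{1,\ \min_{1\le p\le q\le N}\Big(\frac{Y_p+\dots+Y_q}{q-p+1}+\sqrt{\frac{\lambda}{q-p+1}}\Big)\Big\}, \tag{2}$$
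with $\theta_t(i,k)=1$ if $N=0$. Minimizing over windows is a device from rotting bandits (Seznec et al., 2020). The bound lies in $[0,1]$ and is nonincreasing within a phase.

We call a list *certified* if $\theta_t(i_j,k_r)\ge w_r$ for all $t\in[n]$ and all $j\le r$.

**Lemma 3.** *Any given chain is certified with probability at least $1-1/(8n^2)$.*

Appendix B.3 gives the proof.

**Extrapolation.** When a click rate drifts downward, $\theta_t$ lags behind it, and the accumulated lag can be much larger than $\sqrt N$. To correct this, divide each phase of each item into consecutive *epochs* of $1,2,4,\dots$ rounds. Every round counts, whether or not the item is displayed. Let $t^\circ$ be the first round of the epoch of item $i$ that contains $t$. The score is
$$s_t(i,k)=2\theta_t(i,k)-\theta_{t^\circ}(i,k)-\gamma\,\xi(i,k), \tag{3}$$
where $\gamma\in\{\gamma_0,\gamma_1\}$ corresponds to the phase of $i$. The extrapolation has the same form as in optimistic gradient methods (Popov, 1980).

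**Lemma 4.** *Fix an item $i$ and one of its phases, with toll scale $\gamma$. For every sequence of clicks,*
$$\sum_{t\text{ in the phase}}\ \sum_{k:\,A_t(k)=i}\big(s_t(i,k)-X_t(k)\big)\le\frac{3\lambda^4K}{\gamma}.$$

Appendix B.4 gives the proof. Thus the scores of the displayed pairs cannot greatly overstate their clicks, whatever the drift. Extrapolation can push a score below its target $w_r$ by more than the toll. The next subsection accounts for this: the additional deficit in one epoch is covered by a surplus in the preceding epoch.

### 3.3 Pricing Strategy

In round $t$, PRIME displays a page $A_t$ that maximizes $\sum_ks_t(a(k),k)$. This is an assignment problem. By linear programming duality (Kuhn, 1955), there are slot values $y_t(k)\in\mathbb R$ and item *prices* $p_t(i)\ge0$ such that
$$y_t(k)+p_t(i)\ge s_t(i,k)\quad\text{for all }i,k, \tag{4}$$
$$\sum_ks_t(A_t(k),k)=\sum_ky_t(k)+\sum_ip_t(i). \tag{5}$$
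Any such solution may be used. Define
$$B=\frac{3\lambda^4K}{\gamma_1},\qquad\tau_i=\min\Big\{t\le n:\ \sum_{u\le t}p_u(i)\ge B\Big\}, \tag{6}$$
where $\min\emptyset=\infty$. Item $i$ is promoted at the end of round $\tau_i$. Appendix A lists the complete algorithm.

The threshold $B$ serves two purposes. An item that has not been promoted has a small total price, so the analysis can let several slots use it at once in (4). A promoted item outside the chain contributes at least $B$ to the sum of (5) over time. By Lemma 4, this contribution pays for all of its further exploration.

For a list, write $\Xi=\sum_r\xi(i_r,k_r)$.

**Lemma 5.** *On the event of Lemma 2, every certified list satisfies*
$$\sum_{t=1}^n\Big(\sum_ky_t(k)+\sum_rp_t(i_r)\Big)\ge nW-(\gamma_0+n\gamma_1)\,\Xi-4\lambda^3n\gamma_0-2\lambda KB-4K .$$

Appendix B.5 gives the proof. The trivial bound $\Xi\le K$ suffices for long horizons. For shorter horizons, we give up a few slots in exchange for a smaller $\Xi$.

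**Lemma 6.** *On the event of Lemma 2, suppose that there is a certified list of value $W$. Then, for every $b\in[K]$, there is a certified list of value at least $W-b$ with $\Xi\le2\lambda^2\lceil K/b\rceil$.*

Appendix B.6 gives the proof. Combining the lemmas yields the upper bound.

**Theorem 1.** *If the click process has a chain of value $W$, then with probability at least $1-1/n^2$, PRIME satisfies*
$$nW-\sum_{t=1}^n\sum_{k=1}^KX_t(k)\le6\lambda^4\sqrt{KLn}+9\lambda^5\,\Gamma .$$
*The same bound holds in expectation. In particular, it bounds $R_n$ for every model in Definition 1 or Definition 2.*

Appendix B.7 gives the proof. Up to logarithmic factors, the bound is never larger than the semi-bandit rate $K\sqrt{Ln}$, and it is smaller by a factor $\sqrt K$ when $L\ge K^2$. It is also smaller than the TopRank bound by a factor of at least $\sqrt K$, although TopRank is given the slot order.

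The theorem also covers misspecified models. Suppose that every click probability is within $\varepsilon$ of a model in either definition. Replacing each $w_r$ by $\max\{w_r-\varepsilon,0\}$ gives a chain, and the optimal value exceeds that of the nearby model by at most $\varepsilon K$. The regret bound therefore grows by at most $2\varepsilon Kn$, without knowledge of $\varepsilon$.

## 4 Minimax Optimality

We now show that both terms in Theorem 1 are necessary.

**Theorem 2.** *Let $L\ge\max\{K,8\}$ and $n\ge L/K$. For every learner, there is a model with independent clicks that satisfies both Definition 1 and Definition 2, and for which*
$$R_n\ge\frac{\sqrt{KLn}+\Gamma}{1280}.$$

Appendix B.8 gives the proof. The first term comes from finding the attractive items, as in Lattimore et al. (2018). For the second term, the ranking of the items can even be revealed to the learner. The top $K$ items form $m$ quality levels, and each slot has a small hidden bonus for one level. Finding the bonuses costs $K\sqrt{mn}$. The levels must be far enough apart to preserve the common ranking, which limits $m$ to about $\min\{K,n^{1/3}\}$. A similar packing of small perturbations gives the $n^{2/3}$ rate in posted pricing (Kleinberg and Leighton, 2003).

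**Corollary 1.** *Let $L\ge\max\{K,8\}$ and $n\ge L/K$. Over either class of models, the minimax regret is, up to a factor $O(\log^5(Ln))$,*
$$\begin{cases}\sqrt{KLn}&\text{if }L\ge K^2\text{ or }n\le(L/K)^3,\\ Kn^{2/3}&\text{if }(L/K)^3\le n\le K^3,\\ K^{3/2}\sqrt n&\text{if }L\le K^2\text{ and }n\ge K^3.\end{cases}$$

This follows from Theorems 1 and 2, since $\Gamma\le\sqrt{KLn}$ exactly when $L\ge K\min\{K,n^{1/3}\}$. In the first regime, the problem is as easy as one with identical slots. In the other two regimes, placing the items costs more than finding them.

## 5 Conclusion

We determined, up to logarithmic factors, the minimax regret of online learning to rank in a general click model with an unknown slot order. The algorithm uses only a one-sided condition on the clicks, and it lets the dual prices of an assignment problem decide where to explore. The same rate holds for assignment bandits with a common ranking. Our results have two limitations: the logarithmic factors are not optimized, and the lower bound uses matrices that need not have rank one, so smaller classes may admit smaller regret. A natural next question is the minimax rate when part of the slot order is known, for example the order of the rows of a grid.

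## A Details of the Algorithm

**Algorithm 1: PRIME**

**Input:** the numbers of items $L$, slots $K$ and rounds $n$.

1. Draw $\xi$ as in Section 3.2, and put every item in the trial phase.
2. For $t=1,\dots,n$:
   1. Compute the scores $s_t(i,k)$ by (2) and (3).
   2. Solve the assignment problem to obtain $A_t$, together with $(y_t,p_t)$ satisfying (4) and (5).
   3. Display $A_t$, and record $X_t(k)$ for the pair $(A_t(k),k)$, for each $k$.
   4. Promote each trial item whose cumulative price has reached $B$. Erase its observations, and restart its epochs in round $t+1$.

A round takes $O(K^2L)$ arithmetic operations for the assignment problem and $O(Kn)$ for updating (2).

## B Proofs

### B.1 Proof of Lemma 1

Under Definition 1, let $i_r=a^*(k_r)$ and $w_r=v(a^*,k_r)$. Suppose that $a(k_r)=i_j$ with $j\le r$, and let $a'$ be obtained by exchanging $i_j$ and $i_r$. Since $\alpha(i_j)\ge\alpha(i_r)$, properties (G2) and (G3) give
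$$v(a,k_r)\ge v(a',k_r)\ge w_r .$$
The value of this chain is optimal by (G1).

Under Definition 2, enumerate the items as $i_1,\dots,i_L$ with coordinatewise nonincreasing rows. Replacing a displayed item by an earlier undisplayed item cannot decrease the value of a page. Hence some optimal page displays exactly $i_1,\dots,i_K$. Let $k_r$ be the slot of $i_r$ on this page, and let $w_r=M(i_r,k_r)$. Then $M(i_j,k_r)\ge w_r$ for all $j\le r$. ∎

### B.2 Proof of Lemma 2

Fix $r\in[K]$, a set of $r$ items and a set of $r$ slots. Let $s=\lceil\lambda K/r\rceil$, so that $s/K\le(\lambda+1)/r$. We bound the probability that no pair between the two sets has $\xi\le s/K$.

This probability is zero if $s\ge K$. Otherwise, for each item $i$, the slots with $\xi(i,k)\le s/K$ form a uniformly random $s$-subset of $[K]$. This subset misses the given $r$ slots with probability at most $(1-r/K)^s\le e^{-\lambda}$. By independence across items, the probability in question is at most $e^{-\lambda r}$.

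A union bound over all $r$ and all sets gives a failure probability of at most
$$\sum_{r\ge1}(KLe^{-\lambda})^r\le\sum_{r\ge1}(4n^2)^{-r}\le\frac1{3n^2}.$$
Outside this event, any $r$ items and $r$ slots contain a pair with $\xi\le(\lambda+1)/r$. Match such a pair, remove it, and repeat, as in the greedy method for random assignment (Kurtzberg, 1962). The total is at most $(\lambda+1)\sum_{r\le K}1/r\le2\lambda^2$. ∎

### B.3 Proof of Lemma 3

Fix $j\le r$ and a phase. Let $Y_1,Y_2,\dots$ be the observations of the pair $(i_j,k_r)$ in that phase, continued by ones after the last observation. Whether round $t$ supplies an observation is determined by $\mathcal H_t$. Hence (1) implies $\mathbb E[Y_q\mid Y_1,\dots,Y_{q-1}]\ge w_r$ for every $q$.

By the Azuma–Hoeffding inequality, a fixed window of length $m$ has mean below $w_r-\sqrt{\lambda/m}$ with probability at most $e^{-2\lambda}$. There are at most $K^2$ pairs, two phases and $n^2$ windows. The failure probability is therefore at most $2K^2n^2(2Ln)^{-4}\le1/(8n^2)$. ∎

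### B.4 Proof of Lemma 4

Fix a slot $k$, and omit $(i,k)$ from the notation. Let $D_t=\theta_{t^\circ}-\theta_t\in[0,1]$. This quantity is nondecreasing within an epoch.

Consider the $N$ rounds of the phase in which the pair is displayed. Group them by their epoch and by which of the intervals
$$[0,1/n],\qquad(2^{h-1}/n,\,2^h/n]\quad(1\le h\le\lceil\log_2n\rceil)$$
contains $D_t$. There are at most $\lambda^2$ groups, and each consists of consecutive observations of the pair.

Take a group of $m$ rounds, and let $u$ be its last round. Every $t$ in the group satisfies $D_u\le2D_t+1/n$. Therefore
$$2\theta_t-\theta_{t^\circ}=\theta_{t^\circ}-2D_t\le\theta_{t^\circ}-D_u+1/n=\theta_u+1/n .$$
If $m\ge2$, the first $m-1$ observations of the group form a window in the definition of $\theta_u$. So $(m-1)\theta_u$ is at most their sum plus $\sqrt{\lambda(m-1)}$, and this is also trivially true for $m=1$. It follows that
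$$\sum_{t\text{ in the group}}\big(2\theta_t-\theta_{t^\circ}-X_t(k)\big)\le\sqrt{\lambda m}+1+m/n\le3\sqrt{\lambda m}.$$

By the Cauchy–Schwarz inequality, the sum over all groups is at most $3\lambda^{3/2}\sqrt N$. Including the tolls, the pair contributes at most
$$3\lambda^{3/2}\sqrt N-\gamma\xi(i,k)N\le\frac{9\lambda^3}{4\gamma\,\xi(i,k)}.$$
Finally, $\sum_k1/\xi(i,k)=K\sum_{j\le K}1/j\le K\lambda$. ∎

### B.5 Proof of Lemma 5

Relabel the items and slots so that $i_r=k_r=r$. We begin with two preparations.

**A telescoping inequality.** Let $c_1\ge\dots\ge c_T$ lie in $[0,1]$. Let $E_e=[2^e,2^{e+1})\cap[T]$ for $e=0,1,\dots$ be the nonempty epochs, and let $t_e=\max E_e$. Then
$$\sum_e|E_e|\,(2c_{t_e}-c_{2^e})\ge-1. \tag{7}$$
Indeed, $|E_{e+1}|\,c_{2^{e+1}}\le2|E_e|\,c_{t_e}$ whenever $E_{e+1}$ is nonempty. So every negative term except $-c_1$ is cancelled by the positive term of the preceding epoch.

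**Substitute items.** Let $Q_t=\{r\in[K]:\tau_r>t\}$. These sets decrease with $t$. For each $t$, there is a map $f_t:Q_t\to Q_t$ such that
$$f_t(r)\le r,\qquad|f_t^{-1}(j)|\le\lambda\ \text{ for all }j,\qquad\sum_{r\in Q_t}\xi(f_t(r),r)\le2\lambda^3. \tag{8}$$
To construct it for nonempty $Q_t$, write $Q_t=\{q_1<\dots<q_m\}$ and set $f_t(q_1)=q_1$. For every $h\ge0$ with $2^h<m$, use Lemma 2 to match the slots $q_l$ with $2^h<l\le\min\{2^{h+1},m\}$ to equally many items among $q_1,\dots,q_{2^h}$. Including the first pair, this uses at most $\lambda$ matchings, each of total $\xi$-value at most $2\lambda^2$. This proves (8).

Now fix a slot $r$, and divide $[n]$ into three parts, some of which may be empty.

**Rounds $t<\tau_r$.** For $j\in Q_t$ with $j\le r$, define
$$g_t(j)=\theta_t(j,r)-\gamma_0\xi(j,r)-w_r,\qquad c_t=\max\Big\{0,\ \max_{j\in Q_t,\,j\le r}g_t(j)\Big\}.$$
The sequence $c_t$ lies in $[0,1]$. It is nonincreasing, because $Q_t$ shrinks and the confidence bounds do not increase. Every $j\in Q_t$ has been in the trial phase since round $1$. So, if $t$ lies in the epoch $E_e$, then $t^\circ=2^e$ and $j\in Q_{2^e}$. For $j\in Q_t$ with $j\le r$, (3) and (4) give
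$$y_t(r)-w_r\ge2g_t(j)-g_{2^e}(j)-p_t(j)\ge2g_t(j)-c_{2^e}-p_t(j). \tag{9}$$

Take the epochs with $T=\min\{\tau_r-1,n\}$, and choose $j$ in (9) as follows.

- If $c_{t_e}>0$, use throughout $E_e$ an item $j_e\in Q_{t_e}$ that attains $c_{t_e}$. For all $t\in E_e$, we have $j_e\in Q_t$ and $g_t(j_e)\ge c_{t_e}$. Since $\tau_{j_e}>t_e$, we also have $\sum_{t\in E_e}p_t(j_e)<B$.
- If $c_{t_e}=0$, use $j=f_t(r)$ in round $t$. Since the list is certified, $g_t(j)\ge-\gamma_0\xi(j,r)=c_{t_e}-\gamma_0\xi(j,r)$.

There are at most $\lambda$ epochs. Summing (9) and applying (7), we obtain
$$\sum_{t<\tau_r}\big(y_t(r)-w_r\big)\ge-1-\lambda B-\sum_{t<\tau_r}\Big(2\gamma_0\xi(f_t(r),r)+p_t(f_t(r))\Big). \tag{10}$$
The inequality remains true after adding $p_t(r)\ge0$ to each term on the left.

**The round $t=\tau_r$.** Since $2\theta_t-\theta_{t^\circ}\ge-1$ and $w_r\le1$, (4) gives
$$y_t(r)+p_t(r)-w_r\ge-2-\gamma_0\xi(r,r). \tag{11}$$

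**Rounds $t>\tau_r$.** The sequence $c'_t=\theta_t(r,r)-w_r$ is nonincreasing on these rounds. It lies in $[0,1]$ because the list is certified. By (4),
$$y_t(r)+p_t(r)-w_r\ge2c'_t-c'_{t^\circ}-\gamma_1\xi(r,r).$$
Bound $c'_t$ below by its value in the last round of its epoch, and apply (7) with time counted from the promotion. This yields
$$\sum_{t>\tau_r}\big(y_t(r)+p_t(r)-w_r\big)\ge-1-n\gamma_1\xi(r,r). \tag{12}$$

**Summation over slots.** By (8) and the definition of $\tau_j$,
$$\sum_t\sum_{r\in Q_t}2\gamma_0\xi(f_t(r),r)\le4\lambda^3n\gamma_0,\qquad\sum_t\sum_{r\in Q_t}p_t(f_t(r))\le\lambda\sum_{j=1}^K\sum_{t<\tau_j}p_t(j)\le\lambda KB .$$
Adding (10), (11) and (12) over $r\in[K]$ proves the lemma. ∎

### B.6 Proof of Lemma 6

First shift the slots cyclically. For $r\le K-b$, let $k'_r=k_{r+b}$ and $w'_r=w_{r+b}$. For $r>K-b$, let $k'_r=k_{r+b-K}$ and $w'_r=0$. The value decreases by at most $b$.

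Next, partition $[K]$ into $\lceil K/b\rceil$ intervals of length at most $b$. For each interval $I$, use Lemma 2 to match the items $\{i_r:r\in I\}$ to the slots $\{k'_r:r\in I\}$. Let $i'_r$ be the item matched to $k'_r$. The new list has $\Xi\le2\lambda^2\lceil K/b\rceil$.

It remains to check that the new list is certified. If $j\le r\le K-b$, then $i'_j\in\{i_1,\dots,i_{r+b}\}$, so $\theta_t(i'_j,k'_r)\ge w_{r+b}=w'_r$. If $r>K-b$, the requirement holds because $\theta_t\ge0$. ∎

### B.7 Proof of Theorem 1

The events of Lemmas 2 and 3 hold together with probability at least $1-1/n^2$. We work on their intersection.

Let $P=\{i:\tau_i\le n\}$. By Lemma 4, each trial phase costs at most $3\lambda^4K/\gamma_0$, and each promoted phase costs at most $B$. Together with (5), this gives
$$\sum_{t,k}X_t(k)\ge\sum_t\Big(\sum_ky_t(k)+\sum_ip_t(i)\Big)-\frac{3\lambda^4KL}{\gamma_0}-B|P| .$$

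Take any certified list, with value $W'$ and total $\xi$-value $\Xi$. All prices are nonnegative, and every item of $P$ outside the list has total price at least $B$. Hence the prices of the items outside the list cancel all but at most $KB$ of the term $B|P|$. Apply Lemma 5 to the remaining terms. Since $n\gamma_0=KL/\gamma_0=\sqrt{KLn}$ and $KB=3\lambda^4\Gamma$, we get
$$nW'-\sum_{t,k}X_t(k)\le(3\lambda^4+4\lambda^3)\sqrt{KLn}+(6\lambda^5+3\lambda^4)\Gamma+4K+(\gamma_0+n\gamma_1)\Xi. \tag{13}$$

**Case $n\ge K^3$.** Use the chain itself, so that $W'=W$ and $\Xi\le K\le n$. Here $\gamma_1=\sqrt{K/n}$. Hence $\gamma_0\Xi\le\sqrt{KLn}$ and $n\gamma_1\Xi\le\Gamma$.

**Case $n<K^3$.** Here $\Gamma=Kn^{2/3}$ and $\gamma_1=Kn^{-2/3}$. Apply Lemma 6 with $b=\lceil Kn^{-1/3}\rceil$, which satisfies $b\le K$ and $b\le2Kn^{-1/3}$. Then $n(W-W')\le2\Gamma$ and $\Xi\le4\lambda^2n^{1/3}$. Hence $\gamma_0\Xi\le4\lambda^2\sqrt{KLn}$ and $n\gamma_1\Xi\le4\lambda^2\Gamma$.

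In both cases, (13) and $K\le\Gamma$ give
$$nW-\sum_{t,k}X_t(k)\le(3\lambda^4+4\lambda^3+4\lambda^2)\sqrt{KLn}+(6\lambda^5+3\lambda^4+4\lambda^2+6)\Gamma .$$
The failure event adds at most $Kn/n^2\le\Gamma$ to the expectation. For $\lambda\ge2$, we have $3\lambda^4+4\lambda^3+4\lambda^2\le6\lambda^4$ and $6\lambda^5+3\lambda^4+4\lambda^2+7\le9\lambda^5$. This proves both bounds. The statement about $R_n$ follows from Lemma 1. ∎

### B.8 Proof of Theorem 2

All instances below have independent Bernoulli clicks with means $v(a,k)=M(a(k),k)$. In each matrix, any two rows are either equal, or one is strictly larger than the other in every column that is not identically zero.

Such a matrix satisfies Definition 2. It also satisfies Definition 1. To see this, give attractiveness $(1+\eta)^{-g}$ to the items with the $g$-th largest distinct row. Then (G2) holds for small enough $\eta>0$, and (G3) holds because equally attractive items have equal rows. Property (G1) holds for the slot order constructed in Appendix B.1.

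**Change of measure.** We use the standard argument of Auer et al. (2002). Suppose that $M'$ is obtained from $M$ by raising some entries by $\Delta$, with the old and new values in $[1/4,3/4]$. Suppose also that every page displays at most one of these entries. Let $T\le n$ count the rounds in which one of them is displayed.

Each such round contributes at most $16\Delta^2/3$ to the Kullback–Leibler divergence between the two laws of the interaction. The chain rule and Pinsker's inequality therefore give
$$\mathbb E_{M'}[T]\le\mathbb E_M[T]+n\Delta\sqrt{3\,\mathbb E_M[T]}. \tag{14}$$
The right side is concave and increasing in $\mathbb E_M[T]$, so (14) may be averaged over instances.

**The term $\sqrt{KLn}$.** Let $K'=\min\{K,\lfloor L/8\rfloor\}$ and $N=\lfloor L/K'\rfloor$. Then
$$K'\ge K/16,\qquad8\le N\le16n,\qquad K'N\ge L/2 .$$
Set $\Delta=\frac1{16}\sqrt{N/n}\le\frac14$, and form $K'$ disjoint groups of $N$ items. Independently for each group, with probability $1/2$ no item is special, and otherwise one uniformly random item is special. In the first $K'$ columns, special items have mean $1/2+\Delta$ and all other items have mean $1/2$. The remaining columns are zero.

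Let $T_i$ count the rounds in which item $i$ occupies one of the first $K'$ slots. The best page displays all special items in these slots. Hence the regret, averaged over the instance, is
$$\Delta\,\mathbb E\sum_{i\text{ special}}(n-T_i).$$

Let $\mu_g$ be the expectation of $\sum_{i\in g}T_i$ given that group $g$ has no special item. This event has probability $1/2$, so $\sum_g\mu_g\le2K'n$. By (14), given that $g$ has a special item, the expected count of this item is at most $\mu_g/N+n\Delta\sqrt{3\mu_g/N}$. The average of this bound over the groups is at most
$$\frac{2n}N+n\Delta\sqrt{\frac{6n}N}\le\Big(\frac14+\frac{\sqrt6}{16}\Big)n\le0.41\,n .$$
The average regret is therefore at least
$$0.59\,\frac{K'\Delta n}2=\frac{0.59}{32}K'\sqrt{Nn}\ge\frac{0.59}{32}\sqrt{\frac{KLn}{32}}\ge\frac{\sqrt{KLn}}{320}. \tag{15}$$

**The term $\Gamma$.** Let $m=\lfloor\min\{K,n^{1/3}\}\rfloor$, and note that $\Gamma=K\sqrt{n\min\{K,n^{1/3}\}}$. If $m<8$, then $\Gamma\le3K\sqrt n\le3\sqrt{KLn}$, and (15) proves the theorem. Assume from now on that $m\ge8$.

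Partition the items $1,\dots,K$ into $m$ levels, each of size at most $2K/m$. Let $\ell(i)\in[m]$ be the level of item $i$. Define
$$\Delta=\frac1{16}\sqrt{m/n},\qquad u_\ell=\frac14+2\Delta(\ell-1).$$
Each slot $k$ independently draws a uniformly random item $\sigma(k)\in[K]$. Set
$$M(i,k)=u_{\ell(i)}+\Delta\,\mathbb I\big(\ell(i)=\ell(\sigma(k))\big)\quad\text{for }i\le K,\qquad M(i,k)=0\quad\text{for }i>K .$$
Since $m^3\le n$, we have $2\Delta m\le1/8$, so the nonzero entries lie in $[1/4,3/4]$. Rows of the same level are equal. A row of a higher level exceeds a row of a lower level by at least $\Delta$ in every column. The matrix thus has the required form.

Let $U=\sum_{i\le K}u_{\ell(i)}$. Assign each item in the image of $\sigma$ to one slot that drew it, and place the other items of $[K]$ arbitrarily. This page has value at least $U+\Delta|\sigma([K])|$. Hence the expected optimal value is at least $U+(1-1/e)K\Delta\ge U+0.63K\Delta$.

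Let $T_{k,\ell}$ count the rounds in which slot $k$ holds an item of level $\ell$. The terms $u_{\ell(i)}$ on any page sum to at most $U$. So the expected number of clicks of the learner is at most
$$nU+\Delta\sum_k\mathbb E\big[T_{k,\ell(\sigma(k))}\big].$$

Fix $k$, and condition on the draws of the other slots. Let $M_0$ be the matrix with no bonus in column $k$. We have $\sum_\ell\mathbb E_{M_0}[T_{k,\ell}]\le n$, and each level equals $\ell(\sigma(k))$ with probability at most $2/m$. Averaging (14) gives
$$\mathbb E\big[T_{k,\ell(\sigma(k))}\big]\le\frac{2n}m+n\Delta\sqrt{\frac{6n}m}\le0.41\,n .$$
The average regret is therefore at least
$$0.22\,K\Delta n\ge\frac{K\sqrt{mn}}{80}\ge\frac{\Gamma}{120}, \tag{16}$$
where we used $m\ge\frac12\min\{K,n^{1/3}\}$.

Each of the two families contains an instance whose regret is at least the average over that family. The larger of the bounds (15) and (16) is at least $(\sqrt{KLn}+\Gamma)/640$, which completes the proof. ∎
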